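# Energy Sharing with Nonconvex Resources: Exact Equilibria and Their Efficiency Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Start-up costs and on/off devices can leave an energy market without a competitive equilibrium. This paper shows how market power restores equilibrium in the generalized demand bidding game of Chen et al., where $N$ prosumers trade at one price per period with no side payments. Let each prosumer own one unconstrained quadratic resource, with coefficient in $[\underline c,\overline c]$, together with arbitrary bounded nonconvex resources. A pure Nash equilibrium exists in all such markets if and only if the price sensitivity satisfies $|a|\le (N-2)/(2\overline c(N-1))$. At this threshold, for bounded data, the total welfare loss at every pure equilibrium is bounded independently of $N$.

We then consider mechanisms with arbitrary messages. We require a unique, energy-balanced, deficit-free equilibrium outcome in single-period quadratic markets, and an individually rational pure equilibrium when one prosumer acquires a discrete device. Every such mechanism must pay dominant-strategy information rents, although the players have complete information. For fixed $\overline c/\underline c$, it must also lose a fraction $(1-o(1))(\overline c/\underline c)^2/N^2$ of the gains from sharing in some quadratic market. Demand bidding at the threshold attains this bound, including the constant.

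## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal I$, $N$, $T$ | Set of prosumers, their number, number of periods |
| $D_i$, $p_i$, $q_i$ | Required reduction, output adjustment, net purchase |
| $f_i$, $F_i$ | Disutility as a function of $p_i$, of $q_i$ |
| $b_i$, $\lambda$ | Bid, sharing price |
| $a$, $\sigma$ | Price sensitivity, price impact |
| $\kappa$ | The ratio $\overline c/\underline c$ |
| NE | Pure-strategy Nash equilibrium |
| MRP | Multi-resource prosumer |

## I. Introduction

Many resources of a prosumer are not convex. A heat pump is on or off, a vehicle charges at a few fixed rates, and a small generator has a start-up cost. With such resources there may be no price at which the desired purchases and sales balance.

Chen, Mei, Zhou, Low, Wei and Liu [1] proposed a sharing market in which each prosumer bids the intercept of a demand function with fixed slope $a<0$. For quadratic disutilities they proved that the equilibrium is unique, balances the budget and leaves nobody worse off. Capacity limits and network constraints were added in [2], [3], with costs still convex.

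Two questions remain. Does the market work with nonconvex resources? And how should $a$ be chosen? In [1] welfare improves as $|a|$ grows, so market power appears to be a pure defect. We show that the first question settles the second.

Earlier treatments of nonconvex markets fall into three groups.

**Pricing with additional payments.** A centrally computed dispatch can be supported by commitment prices, uplifts, compensations or nonlinear tariffs [4]–[7]. The operator needs the cost functions, and participants are no longer settled at the energy price alone.

**Approximate or probable equilibrium.** Large nonconvex economies have approximate competitive equilibria [8], and a markup between buying and selling prices gives nearly efficient feasible outcomes [9]. Large nonconvex aggregative games have approximate Nash equilibria [10]. In random markets dominated by convex bids, a competitive equilibrium exists with high probability [11]. These results do not give exact optimization and exact clearing at one price in every instance.

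**Strategic equilibrium.** Cournot games with a suitable outside demand curve have pure equilibria for general costs [12], [13]. A sharing market has no outside party to absorb an imbalance. Unrestricted supply functions support a great many outcomes when demand is known [14]. With uncertain demand, fixed costs can destroy supply function equilibrium [15].

This paper makes three contributions.

1) **Exact equilibrium at one price.** The unmodified game of [1] has an NE whenever each nonconvex prosumer faces a sufficiently flexible rest of the market. The condition is necessary for a convex market to accommodate arbitrary newcomers. If each prosumer has an unconstrained quadratic resource, it gives a sharp threshold on $|a|$. In that model, a modified payment extends existence to networks with at least three prosumers per bus.

2) **Nonconvexity forces information rents.** Suppose a mechanism has a unique equilibrium outcome on some class of costs, and keeps a voluntary equilibrium when one prosumer can switch among several costs of that class at fixed charges. Then its allocation is implementable in dominant strategies with no less revenue. The conflict between incentives, participation and budget balance [16] therefore arises even under complete information.

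3) **Optimality of demand bidding.** Among energy-balanced, deficit-free mechanisms with these two properties on single-period quadratic markets, demand bidding at the threshold has asymptotically the smallest worst-case loss on those markets. Optimality results such as [17] compare scalar mechanisms within a smooth class. Here the messages and payment rules are unrestricted.

Several tools are borrowed. The existence proof uses the quadratic support idea behind augmented Lagrangians [18]. The rent argument combines the monotonicity reasoning of Nash implementation [19] with Rochet's chain construction [20]. A related link between strategy-proofness and ex ante investment is in [21]. Andreyanov and Sadzik [22] obtained order-optimal loss bounds for incentive-compatible exchange, using allocations of the same sloped-price form. Our lower bound assumes no incentive compatibility and identifies the leading constant in the quadratic model.

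Section II sets up the game, and Section III studies its equilibria. Section IV treats general mechanisms. Networks, examples and conclusions follow in Sections V–VII.

## II. Game Model of Energy Sharing

### A. Energy Prosumers

There are $N\ge2$ prosumers and $T\ge1$ periods. Quantities and prices are vectors in $\mathbb R^T$. Prosumer $i$ covers a required reduction $D_i$ by an adjustment $p_i$, at disutility $f_i(p_i)$, and a net purchase $q_i=D_i-p_i$.

Write $F_i(q)=f_i(D_i-q)$. Throughout, $F_i:\mathbb R^T\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $F_i(0)<\infty$, and $F_i(q)\ge-C(1+\|q\|)$ for some $C$. Infinite values encode operating constraints.

Our main case adds nonconvex devices to the model of [1].

**Definition 1** (Multi-Resource Prosumer). Prosumer $i$ is an MRP if

$$f_i(p)=\min_{y\in Y_i}\left\{c_i\|p-y\|^2+d_i\cdot(p-y)+h_i(y)\right\},\tag{1}$$

where $0<\underline c\le c_i\le\overline c$, $d_i\in\mathbb R^T$, the set $Y_i\subset\mathbb R^T$ is nonempty and compact, and $h_i:Y_i\to\mathbb R$ is lower semicontinuous. The prosumer is *quadratic* if $Y_i$ is a single point.

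Here $y$ is the joint schedule of all other devices, and $h_i(y)$ is its cost. Integer decisions and coupling between periods are unrestricted.

A trade is *balanced* if $\sum_iq_i=0$. A *social optimum* $\bar q$ minimizes $\sum_iF_i(q_i)$ over balanced trades. The *gains from sharing* are $\sum_i[F_i(0)-F_i(\bar q_i)]$. The *loss* of a trade $q$ is $\sum_i[F_i(q_i)-F_i(\bar q_i)]$.

### B. Energy Sharing Mechanism

The rule of [1] is applied in each period. Prosumer $i$ bids $b_i\in\mathbb R^T$, and the platform sets

$$\lambda=-\frac{\sum_jb_j}{Na},\qquad q_i=a\lambda+b_i.\tag{2}$$

The prosumer's total cost is $\Pi_i=F_i(q_i)+\lambda\cdot q_i$. Energy and money balance at every bid profile. Bid profiles correspond one-to-one to pairs $(q,\lambda)$ with $q$ balanced. Define

$$\sigma=\frac1{(N-1)|a|},\qquad g_i(q)=F_i(q)+\frac\sigma2\|q\|^2.\tag{3}$$

By changing only its own bid, prosumer $i$ can obtain any quantity $x$, at the price $\lambda+\sigma(x-q_i)$. Since $2x\cdot(x-q_i)=\|x\|^2-\|q_i\|^2+\|x-q_i\|^2$, a pair $(q,\lambda)$ with $q$ balanced is an NE if and only if

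$$g_i(q_i)\le g_i(x)+\lambda\cdot(x-q_i)+\frac\sigma2\|x-q_i\|^2\qquad\text{for all }i,\ x.\tag{4}$$

### C. Flexibility of a Group

For $\mathcal A\subseteq\mathcal I$, the pooled cost of supplying $z$ is

$$G_{\mathcal A}(z)=\min\Big\{\sum_{j\in\mathcal A}g_j(q_j):\ \sum_{j\in\mathcal A}q_j=-z\Big\}.\tag{5}$$

Each $g_j$ is lower semicontinuous, coercive and bounded below, so the minimum is attained when finite. A function $G$ is *$\rho$-semiconcave* if it is finite and $G-\frac\rho2\|\cdot\|^2$ is concave.

**Definition 2** (Flexibility). The group $\mathcal A$ is *$\rho$-flexible* if $G_{\mathcal A}$ is $\rho$-semiconcave.

In one period, this says that the group's marginal cost rises by at most $\rho$ per unit supplied. It may jump downward.

## III. Properties of the Sharing Game

### A. Existence of Equilibrium

**Proposition 1.** Suppose that $\mathcal I$ is $\sigma$-flexible, and that $\mathcal I\setminus\{i\}$ is $\sigma$-flexible for each $i$ whose $F_i$ is not convex. Then the sharing game has an NE whose trade is a global solution of

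$$\min\ \sum_i\Big[F_i(q_i)+\frac\sigma2\|q_i\|^2\Big]\quad\text{s.t.}\quad\sum_iq_i=0.\tag{6}$$

Appendix A gives the proof. A prosumer who switches a device moves the price at rate $\sigma$. Flexibility says that the others could absorb the switch on terms at least that good. A profitable switch would then improve (6), which is impossible at a minimizer.

The next result shows that the condition is the right one.

**Proposition 2.** Fix $\sigma>0$ and a nonempty group $\mathcal C$ of prosumers with convex costs. When newcomers join, let $a$ be adjusted to keep $\sigma$ fixed. The following are equivalent.

1. $\mathcal C$ is $\sigma$-flexible.
2. An NE exists whenever one or more arbitrary prosumers join $\mathcal C$.
3. An NE exists whenever one prosumer with at most three feasible trades joins $\mathcal C$.

Thus a convex market that can accommodate every single three-level device can accommodate any number of arbitrary nonconvex prosumers at once. The proof is in Appendix B.

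For MRPs, define

$$a^*=\frac{N-2}{2\overline c\,(N-1)}.\tag{7}$$

**Proposition 3.** For any $T$, the sharing game has an NE in every market of $N$ MRPs if and only if $|a|\le a^*$. If $|a|>a^*$, one on/off device suffices to destroy existence.

This is proved in Appendix C. To guarantee an equilibrium, the platform needs only $N$ and $\overline c$. It needs no information about the devices. The value $a^*$ is also the familiar equilibrium slope in a linear double auction among traders with common coefficient $\overline c$ and independent private values [23].

**Remark 1.** Flexibility has sources other than quadratic resources.

*1) Forecast errors.* Let $F_i(q)=\mathbb E\,\varphi_i(q+\xi_i)$, where $\varphi_i$ is any $L$-Lipschitz cost and $\xi_i\sim\mathcal N(0,s^2I)$. The second derivative along a unit vector $v$ is $\mathbb E[\partial_v\varphi_i(q+\xi_i)\,v\cdot\xi_i]/s^2\le L/s$. The existence part of Proposition 3 therefore holds with $L/s$ in place of $2\overline c$.

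*2) A dense merit order.* Let $T=1$. Take generators with capacity $P$ and constant marginal costs $d_j$, and one prosumer who trades freely with the grid at prices $\underline\pi\le\overline\pi$. Their supply under the costs $g_j$ is

$$\sum_j\min\Big\{P,\frac{(\lambda-d_j)^+}{\sigma}\Big\}+\frac{(\lambda-\overline\pi)^+-(\underline\pi-\lambda)^+}{\sigma}.$$

If the intervals $[d_j,d_j+\sigma P]$ cover $[\underline\pi,\overline\pi]$, this function has slope at least $1/\sigma$. Its inverse is the pooled marginal cost, so the group is $\sigma$-flexible. All remaining prosumers may then be arbitrary.

### B. Reaching an Equilibrium

It is not necessary to solve (6) globally. For MRPs with finite sets $Y_i$, consider the following procedure.

**Step 1.** Each prosumer privately fixes a device schedule $y_i\in Y_i$.

**Step 2.** The resulting quadratic market is brought to its unique NE.

**Step 3.** If some prosumer can gain by changing its schedule and bid, one such prosumer adopts the schedule of its best response, and the procedure returns to Step 2. Otherwise it stops.

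**Proposition 4.** Let $N\ge3$. If $|a|\le a^*$, the procedure stops at an exact NE after finitely many switches. Suppose further that $|a|=a^*/2$, that all data in (1) and all $D_i$ are bounded uniformly in $N$, and that distinct schedules in each $Y_i$ are at least a fixed distance apart. Then, for fixed $\underline c$ and $\overline c$, there are $O(N^2)$ switches.

The proof is in Appendix D.

### C. Participation and Social Efficiency

Equilibria need not be unique, so the guarantees below cover all of them. Put

$$\varepsilon_N=\frac{\kappa}{N-2+\kappa}.\tag{8}$$

**Proposition 5.** Every NE $(q,\lambda)$ satisfies $\Pi_i\le f_i(D_i)$ for all $i$. For every balanced $\bar q$ it also satisfies

$$\sum_iF_i(q_i)\le\sum_iF_i(\bar q_i)+\sum_i\sigma\,\bar q_i\cdot(\bar q_i-q_i).\tag{9}$$

If $N\ge3$ and $|a|=a^*$, the following also hold.

1. In a market of MRPs with $\|2c_i(D_i-y)+d_i\|\le M$ for all $i$ and $y\in Y_i$, the loss is at most $12\,\overline cM^2/\underline c^2$.
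2. In a quadratic market, the loss is at most $\varepsilon_N^2$ times the gains from sharing.

Appendix E contains the proof. By part 1, the loss per prosumer is $O(1/N)$. This is the rate established in [1], now without convexity.

## IV. Impacts of Nonconvexity on General Mechanisms

In quadratic markets, the loss of demand bidding vanishes as $|a|\to\infty$. Other mechanisms implement competitive outcomes of convex economies exactly [24]. One might hope to keep this efficiency and also tolerate discrete devices. This section shows that no mechanism with a unique deficit-free outcome can do so, and determines what must be given up.

A *mechanism* gives each prosumer an arbitrary message set and maps messages to trades $q_i$ and payments $t_i$. Prosumer $i$ minimizes $F_i(q_i)+t_i$. No continuity, symmetry or uniform price is assumed.

Let $\mathcal V_i$ be a family of real-valued costs, normalized by $F(0)=0$, and let $\mathcal V=\prod_i\mathcal V_i$. A *multi-mode cost* of prosumer $i$ is a function $\min_{0\le k\le K}(F^k+\phi_k)$, with modes $F^k\in\mathcal V_i$ and fixed charges $\phi_k\in\mathbb R$.

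**Definition 3** (Robust Mechanism). A mechanism is *robust on $\mathcal V$* if it has two properties.

- **(R1)** For each cost profile in $\mathcal V$ an NE exists, and all NEs give the same outcome $(q,t)$. This outcome satisfies $\sum_iq_i=0$ and $\sum_it_i\ge0$.
- **(R2)** If one prosumer $i$ has a multi-mode cost $F_i$ and every other $j$ has a cost in $\mathcal V_j$, there is an NE with $F_i(q_i)+t_i\le F_i(0)$.

**Proposition 6.** Let a mechanism be robust on $\mathcal V$, with outcome rule $(q,t)$ on $\mathcal V$. There are payment rules $\hat t_i\ge t_i$ such that, in the direct mechanism $(q,\hat t)$, truthful reporting is a dominant strategy and is individually rational. In particular, this direct mechanism runs no deficit.

The proof is in Appendix F. A prosumer's choice of mode plays the role of a hidden type. If the mechanism paid less than the information rent, some multi-mode prosumer would have no voluntary equilibrium.

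Now let $T=1$. Call a mechanism *robust on quadratic markets* if, for every $c\in[\underline c,\overline c]^N$, it is robust on the families

$$\mathcal V_i=\{q\mapsto c_iq^2-mq:\ m\in\mathbb R\}.$$

The multi-mode costs are then exactly those of MRPs with finite $Y_i$. Demand bidding with $|a|\le a^*$ satisfies (R1) by [1, Proposition 1], and (R2) by Propositions 3 and 5.

**Proposition 7.** Let $T=1$. Suppose a mechanism is robust on quadratic markets, and its loss in every quadratic market is at most $\varepsilon^2$ times the gains from sharing, where $\varepsilon\ge0$. Then

$$\varepsilon\ \ge\ \frac{\varepsilon_N}{\big(1+\frac{\kappa}{N-1}\big)\Big(1+\sqrt{\frac{12\kappa}{N-1}}\Big)}.\tag{10}$$

Hence, for fixed $\kappa$ and $N\to\infty$, the least worst-case fractional loss of a robust mechanism on quadratic markets is $(1+o(1))\kappa^2/N^2$. Demand bidding with $|a|=a^*$ attains this value.

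Appendix G gives the proof. The right side of (10) is positive for every $N\ge2$. Any mechanism whose equilibrium outcomes on quadratic markets are exactly the competitive ones must therefore violate (R2).

**Remark 2.** The proof uses uniqueness of payments as well as of trades. We make no claim about mechanisms with indeterminate equilibrium payments, or about mixed equilibria.

## V. Extension to Network Constraints

Let the prosumers be MRPs, with $N_\ell\ge3$ of them at bus $\ell$. A trade is *feasible* if its vector of bus totals lies in a closed set $\mathcal Z$ containing $0$. The set may be nonconvex, as it is for AC power flow.

At bus $\ell$, choose $a_\ell<0$ with $|a_\ell|<(N_\ell-2)/(2\overline c(N_\ell-1))$. Put $\sigma_\ell=1/((N_\ell-1)|a_\ell|)$ and use it to define $g_i$ at that bus. The platform reads a bid $b_i$ as the declared cost

$$\hat F_i(q)=\frac{\tfrac12\|q\|^2-b_i\cdot q}{|a_\ell|}$$

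and selects a feasible trade minimizing $\sum_i\hat F_i(q_i)$.

Let $R_i(x)$ be the least value of $\sum_{j\ne i}\hat F_j(q_j)$ over feasible trades with $q_i=x$. Prosumer $i$ pays

$$t_i=R_i(q_i)-R_i(0)+\frac{\sigma_\ell}2\|q_i\|^2.\tag{11}$$

This is a scalar-bid VCG payment [25] plus a quadratic charge, and it is computed from the bids alone. With one bus and $\mathcal Z=\{0\}$, the mechanism reduces to (2) with $t_i=\lambda\cdot q_i$. In general, (11) need not be a uniform nodal price.

**Proposition 8.** Under these assumptions:

1. There is an NE whose trade minimizes $\sum_ig_i(q_i)$ over feasible trades, and at which each prosumer's cost is at most $f_i(D_i)$.
2. If $\mathcal Z$ is star-shaped about $0$, then $\sum_it_i\ge0$ at every bid profile.
3. If $\mathcal Z$ is convex, every NE is individually rational and satisfies (9) for all feasible $\bar q$, with $\sigma_\ell$ in place of $\sigma$ at bus $\ell$.

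The proof, in Appendix H, adapts the supporting-bid construction for simultaneous auctions in [26].

## VI. Illustrative Examples

### A. Impact of Price Sensitivity

Take $N=3$, $T=1$ and $c_i=\overline c=1/2$, so that $a^*=1/2$. Let

$$F_1(q)=\tfrac12q^2+\min\{0,\ \phi-6q\},\qquad F_2(q)=F_3(q)=\tfrac12q^2.$$

Prosumer 1 has a device with fixed cost $\phi$. There are two candidate equilibria.

- With the device off, $q=0$ and $\lambda=0$. By (4), this is an NE exactly when $\phi\ge18/(1+2\sigma)$.
- With the device on, $q_1=4/(1+\sigma)$ and $\lambda=2$. This is an NE exactly when $\phi\le6(1+5\sigma)/[(1+\sigma)(1+2\sigma)]$.

| Sensitivity | $\sigma$ | "On" equilibrium | "Off" equilibrium | No equilibrium |
|---|---|---|---|---|
| Price taking | $0$ | $\phi\le6$ | $\phi\ge18$ | $6<\phi<18$ |
| $a=-1$ | $1/2$ | $\phi\le7$ | $\phi\ge9$ | $7<\phi<9$ |
| $a=-1/2$ | $1$ | $\phi\le6$ | $\phi\ge6$ | never |
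| $a=-1/4$ | $2$ | $\phi\le4.4$ | $\phi\ge3.6$ | never |

The interval of nonexistence closes exactly at the threshold.

### B. Impact of the Number of Prosumers

Let $N\ge4$ be even, $|a|=a^*$, $J>0$, and $\gamma=\overline c\sigma J^2/(\overline c+\sigma)=2\overline cJ^2/N$. Take

$$F_i(q)=\min\{\overline cq^2,\ \overline c(q\pm J)^2-\gamma\},$$

with each sign used by half of the prosumers. Since $\min_x[\overline c(x\pm J)^2+\sigma x^2]=\gamma$, no trade at price zero is an NE. Its loss is $N\gamma=2\overline cJ^2$.

The constant order in Proposition 5(1) is therefore attained. This equilibrium forgoes all of the gains from sharing, so the fractional guarantee in Proposition 5(2) does not extend to every NE of a nonconvex market.

## VII. Conclusion

Given enough flexibility, generalized demand bidding clears nonconvex markets exactly, at one price and without side payments. For multi-resource prosumers, existence is guaranteed precisely when $|a|\le a^*$. The resulting loss on quadratic markets is asymptotically unavoidable for any robust mechanism, because such a mechanism must pay information rents. This identifies $a^*$ as the asymptotically best design under that criterion. It remains open whether (10) can be sharpened to $\varepsilon\ge\varepsilon_N$ for every $N$.

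## Appendix A: Proof of Proposition 1

We use standard consequences of concavity. A $\rho$-semiconcave function $H$ is locally Lipschitz and differentiable almost everywhere. At every $w$ there is a vector $\mu$ with

$$H(w+\delta)\le H(w)+\mu\cdot\delta+\frac\rho2\|\delta\|^2\qquad\text{for all }\delta.\tag{A.1}$$

Let $G=G_{\mathcal I}$. Take a point $z$ where $G$ is differentiable. Put $\lambda=\nabla G(z)$, and let $q$ attain $G(z)$. We first show that $(q,\lambda)$ satisfies the inequalities (4).

*Nonconvex $F_i$.* Let $H=G_{\mathcal I\setminus\{i\}}$ and $w=z+q_i$, so that $G(z)=g_i(q_i)+H(w)$. Choose $\mu$ as in (A.1) with $\rho=\sigma$. Then

$$G(z+\delta)\le g_i(q_i)+H(w+\delta)\le G(z)+\mu\cdot\delta+\frac\sigma2\|\delta\|^2.$$

Differentiability of $G$ at $z$ forces $\mu=\lambda$. For every $x$,

$$g_i(q_i)+H(w)\le g_i(x)+H(z+x)\le g_i(x)+H(w)+\lambda\cdot(x-q_i)+\frac\sigma2\|x-q_i\|^2,$$

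which is (4).

*Convex $F_i$.* Let $g_i(x)<\infty$ and $0<s\le1$. Replacing $q_i$ by $q_i+s(x-q_i)$ gives

$$G\big(z-s(x-q_i)\big)\le G(z)+s\,[g_i(x)-g_i(q_i)].$$

Divide by $s$ and let $s\to0$. This yields $g_i(q_i)\le g_i(x)+\lambda\cdot(x-q_i)$, which implies (4).

*Passing to a balanced trade.* Take differentiability points $z^n\to0$, with associated pairs $(q^n,\lambda^n)$. The prices are bounded because $G$ is locally Lipschitz. The trades are bounded by coercivity. A subsequence converges to some $(q,\lambda)$ with $q$ balanced.

Lower semicontinuity preserves (4) in the limit. It also gives $\sum_ig_i(q_i)\le\lim G(z^n)=G(0)$. So $(q,\lambda)$ is an NE and $q$ solves (6). ∎

## Appendix B: Proof of Proposition 2

**Lemma 1.** Let $\mathcal A_1,\dots,\mathcal A_r$ be disjoint, with $\mathcal A_l$ being $\rho_l$-flexible and $\rho_l>0$. Every group $\mathcal A$ containing them is $\rho$-flexible, where $1/\rho=\sum_l1/\rho_l$.

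*Proof.* Let $\mathcal A_0$ be the rest of $\mathcal A$. If it is empty, it supplies only $0$, at zero cost. Put $\theta_l=\rho/\rho_l$, so that $\sum_l\theta_l=1$. Then

$$G_{\mathcal A}(z)=\inf_{w_0+\dots+w_r=0}\Big\{G_{\mathcal A_0}(w_0)+\sum_{l=1}^rG_{\mathcal A_l}(w_l+\theta_lz)\Big\}.$$

As a function of $z$, each expression in braces is either identically infinite or semiconcave with constant $\sum_l\rho_l\theta_l^2=\rho$. The choice $w=0$ gives a finite one. The infimum is bounded below, and an infimum of concave functions is concave. ∎

Lemma 1 and Proposition 1 give 1 ⇒ 2, and 2 ⇒ 3 is immediate.

Assume statement 3, and let $H=G_{\mathcal C}$. This is a convex function with $H(0)<\infty$. Consider any NE in which the newcomer buys $z$. For $j\in\mathcal C$, applying (4) along short segments gives $-\lambda\in\partial g_j(q_j)$. Summing the subgradient inequalities gives

$$H(z)<\infty,\qquad\lambda\in\partial H(z).\tag{B.1}$$

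We specify a newcomer by the values of its function $g$ at three points, one of which is $0$. Elsewhere $g=+\infty$, so any equilibrium trade is one of the three.

*Step 1: $H$ is finite everywhere.* Suppose its domain $\Omega$ is not $\mathbb R^T$. Then there are $z\notin\Omega$ and $\eta>0$ such that $\partial H(-\eta z)$ is bounded or empty:

- If $0$ is interior to $\Omega$, take any $z\notin\Omega$ and small $\eta$.
- If $\Omega$ has interior points but $0$ is not one, take $-z$ interior and $\eta=1$.
- Otherwise $\Omega$ lies in a proper subspace. Take $z$ outside it and $\eta=1$.

Set $g(z)=-B$, $g(-\eta z)=0$ and $g(0)=B$, with $B$ large. The trade $z$ is excluded by (B.1). At the trade $-\eta z$ the possible prices are bounded, so (4) fails for $x=z$. At the trade $0$, condition (4) requires

$$2B\le\lambda\cdot z+\tfrac\sigma2\|z\|^2,\qquad B\le-\eta\,\lambda\cdot z+\tfrac\sigma2\eta^2\|z\|^2.$$

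These are incompatible for large $B$. No NE exists, contradicting statement 3.

*Step 2: $H$ is $\sigma$-semiconcave.* Let $z^1\neq z^2$ be nonzero differentiability points, with gradients $\lambda^1,\lambda^2$. Put $\delta=z^2-z^1$, and set

$$g(z^1)=0,\qquad g(z^2)=-\tfrac12(\lambda^1+\lambda^2)\cdot\delta,\qquad g(0)=B.$$

Since $\partial H(0)$ is bounded, the trade $0$ is excluded for large $B$. An NE therefore has trade $z^1$ and price $\lambda^1$, or trade $z^2$ and price $\lambda^2$. In either case, (4) applied to the other point gives

$$(\lambda^2-\lambda^1)\cdot\delta\le\sigma\|\delta\|^2.$$

Thus the locally Lipschitz function $\frac\sigma2\|\cdot\|^2-H$ has a monotone gradient on a set of full measure. Its mollifications are convex, and so it is convex. ∎

## Appendix C: Proof of Proposition 3

For an MRP, $F_i-c_i\|\cdot\|^2$ is a finite-valued infimum of affine functions. Hence $\{i\}$ is $(2\overline c+\sigma)$-flexible. By Lemma 1, every group of at least $N-1$ prosumers is $\rho$-flexible with

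$$\rho=\frac{2\overline c+\sigma}{N-1}.\tag{C.1}$$

The inequality $\rho\le\sigma$ is equivalent to $|a|\le a^*$. In that case Proposition 1 applies.

Now let $\rho>\sigma$, and fix $J\in\mathbb R^T\setminus\{0\}$. Take $F_j(q)=\overline c\|q\|^2$ for $j\ge2$. Give prosumer 1 the data $c_1=\overline c$, $d_1=0$, $D_1=J$, $Y_1=\{0,2J\}$ and $h_1=0$. Then

$$F_1(q)=\overline c\min\{\|q-J\|^2,\|q+J\|^2\}.$$

At an NE, $(2\overline c+\sigma)q_j=-\lambda$ for $j\ge2$, so $\lambda=\rho q_1$. Since $g_1$ is even, (4) with $x=-q_1$ gives $0\le2(\sigma-\rho)\|q_1\|^2$. Therefore $q_1=\lambda=0$.

Condition (4) with $x=sJ$ and $0<s<1$ now reads $\overline c\le\overline c(1-s)^2+\sigma s^2$. This is false for small $s$. ∎

## Appendix D: Proof of Proposition 4

With schedules $y$ fixed, prosumer $i$ has the cost

$$F_i^y(q)=c_i\|q\|^2-m_i\cdot q+\text{constant},\qquad m_i=2c_i(D_i-y_i)+d_i.$$

Condition (4) becomes $\nabla g_i^y(q_i)=-\lambda$. The unique NE is therefore

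$$q_i=\frac{m_i-\lambda}{2c_i+\sigma},\qquad\lambda=\frac{\sum_jm_j/(2c_j+\sigma)}{\sum_j1/(2c_j+\sigma)}.\tag{D.1}$$

It solves (6) for these costs. Denote the optimal value, including the constants, by $\Psi(y)$.

Suppose prosumer $i$ gains $\gamma>0$ by moving to schedule $y_i'$ and quantity $x=q_i+\delta$. This means

$$g_i^{y'}(x)-g_i^y(q_i)+\lambda\cdot\delta+\tfrac\sigma2\|\delta\|^2=-\gamma.$$

Restore balance by subtracting $\delta/(N-1)$ from every other trade. This raises $\sum_{j\ne i}g_j^y$ by at most $\lambda\cdot\delta+\frac\rho2\|\delta\|^2$, with $\rho$ as in (C.1). Hence

$$\Psi(y')\le\Psi(y)-\gamma-\frac{\sigma-\rho}2\|\delta\|^2.\tag{D.2}$$

Since $\rho\le\sigma$, no schedule profile repeats, and the procedure stops. At that point no deviation is profitable, so the bids form an NE.

For a best response, the first-order condition gives $\delta=-c_i(y_i'-y_i)/(c_i+\sigma)$. If $|a|=a^*/2$, then $\sigma\le4\overline c$ and $\sigma-\rho=2\overline c/(N-1)$. Each switch thus lowers $\Psi$ by at least a positive constant divided by $N$. For bounded data, $\Psi(y)$ lies between $\sum_i\min F_i$ and $\sum_iF_i^y(0)$, a range of length $O(N)$. This gives $O(N^2)$ switches. ∎

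## Appendix E: Proof of Proposition 5

At an NE, for all $x$,

$$F_i(q_i)+\lambda\cdot q_i\le F_i(x)+\big(\lambda+\sigma(x-q_i)\big)\cdot x.$$

Taking $x=0$ gives $\Pi_i\le f_i(D_i)$. Taking $x=\bar q_i$ and summing gives (9). From now on, $\sigma=2\overline c/(N-2)$.

1) Choose schedules $y_i$ attaining (1) at the NE. Then $F_i^y\ge F_i$, with equality at $q_i$. So $(q,\lambda)$ is also the NE with these schedules fixed. By (D.1), $\|\lambda\|\le M$ and $\|q_i\|\le M/\underline c$.

A social optimum exists by coercivity. It satisfies (D.1) with $\sigma=0$ and its own schedules, so it obeys the same bound. By (9), the loss is at most

$$\frac{2N\sigma M^2}{\underline c^2}=\frac{4N}{N-2}\cdot\frac{\overline cM^2}{\underline c^2}\le\frac{12\,\overline cM^2}{\underline c^2}.$$

2) On the subspace of balanced trades, the loss equals $\frac12\langle q-\bar q,A(q-\bar q)\rangle$ for a symmetric operator $A$ with eigenvalues at least $2\underline c$. The gains from sharing are $\frac12\langle\bar q,A\bar q\rangle$.

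The NE solves (6), so $\bar q-q=\sigma(A+\sigma I)^{-1}\bar q$. Diagonalizing $A$ bounds the loss by $(\sigma/(2\underline c+\sigma))^2=\varepsilon_N^2$ times the gains. ∎

## Appendix F: Proof of Proposition 6

Fix $i$ and the other prosumers' costs. For $F\in\mathcal V_i$, let $q(F)$ and $t(F)$ be the equilibrium trade and payment of prosumer $i$. Its saving is $U(F)=-F(q(F))-t(F)$.

Take any finite chain $F^0,\dots,F^K=F$ in $\mathcal V_i$, and write $q^k=q(F^k)$. We claim that

$$U(F)\ \ge\ \sum_{k=0}^{K-1}\big[F^k(q^k)-F^{k+1}(q^k)\big].\tag{F.1}$$

For $\eta>0$, define

$$\phi_0=0,\qquad\phi_{k+1}=\phi_k+F^k(q^k)-F^{k+1}(q^k)-\eta,\qquad\tilde F=\min_k(F^k+\phi_k).$$

By (R2), the market in which prosumer $i$ has cost $\tilde F$ has an NE whose outcome $(x,\tau)$ for $i$ satisfies

$$\tilde F(x)+\tau\le\tilde F(0)\le0.\tag{F.2}$$

Let mode $k$ attain the minimum at $x$. The function $F^k+\phi_k$ lies above $\tilde F$ and agrees with it at $x$. The same messages therefore remain an NE when the cost of $i$ is $F^k$. By (R1), $x=q^k$ and $\tau=t(F^k)$.

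If $k<K$, mode $k+1$ is cheaper than mode $k$ by $\eta$ at $q^k$, a contradiction. So $k=K$, and (F.2) says that $U(F)\ge\phi_K$. Letting $\eta\to0$ proves (F.1).

Let $\hat U(F)$ be the supremum of the right side of (F.1) over all chains ending at $F$, including $K=0$. Then $0\le\hat U(F)\le U(F)$. Define

$$\hat t(F)=-F(q(F))-\hat U(F)\ \ge\ t(F).$$

Appending $F'$ to a chain ending at $F$ gives

$$\hat U(F')\ \ge\ \hat U(F)+F(q(F))-F'(q(F))=-F'(q(F))-\hat t(F).$$

The left side is the saving of a prosumer with cost $F'$ who reports truthfully, and it is nonnegative. The right side is its saving from reporting $F$. ∎

## Appendix G: Proof of Proposition 7

**Setup.** Rescale money so that $2\overline c=1$. Give prosumer 1 the coefficient $\underline c$, and the other $n=N-1$ prosumers the coefficient $\overline c$. Thus

$$F_i(q)=\frac{q^2}{2s_i}-m_iq,\qquad s_1=\kappa,\qquad s_j=1\quad(j\ge2).$$

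Put $S=n+\kappa$ and $\|u\|_s^2=\sum_iu_i^2/s_i$. The social optimum satisfies

$$\bar q_i(m)=s_i\Big(m_i-\frac1S\sum_ls_lm_l\Big),\qquad\|\bar q\|_s^2=\sum_is_im_i^2-\frac1S\Big(\sum_is_im_i\Big)^2.\tag{G.1}$$

Write the mechanism's trade as $q=\bar q-e$. The gains from sharing are $\frac12\|\bar q\|_s^2$ and the loss is $\frac12\|e\|_s^2$. The efficiency hypothesis and (R1) give

$$\|e\|_s\le\varepsilon\|\bar q\|_s,\qquad\sum_iU_i(m)\le\tfrac12\|\bar q\|_s^2.\tag{G.2}$$

For any chain of numbers $u_0,\dots,u_r=m_i$, inequality (F.1) reads

$$U_i(m)\ge\sum_{k<r}(u_{k+1}-u_k)\,(\bar q_i-e_i)(u_k,m_{-i}).\tag{G.3}$$

Put $\beta=\kappa/(S-1)=\varepsilon_N$ and $w^2=n\beta^2/3$. Set $m_1=1$. Let $m_2,\dots,m_N$ be independent and uniform on the grid $\{\beta-2\beta k/K:0\le k\le K\}$.

For prosumer 1, use the chain $0,1/K,\dots,1$. For $j\ge2$, use the chain that descends the grid from $\beta$ to $m_j$. All expectations below are finite sums, so no measurability is needed. Limits are taken as $K\to\infty$. Note that $\mathbb Em_j=0$ and $\mathbb Em_j^2\to\beta^2/3$.

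**The terms in $\bar q$.** By (G.1),

$$\mathbb E\,\bar q_1(u,m_{-1})=\frac{\kappa n}{S}u,\qquad\mathbb E\,\bar q_j(u,m_{-j})=\frac{S-1}{S}(u-\beta).$$

The chain of prosumer $j$ is independent of $m_{-j}$, and $\mathbb E(m_j-\beta)^2\to4\beta^2/3$. Summed over all prosumers, the expected $\bar q$ terms in (G.3) therefore converge to

$$\frac{\kappa n}{2S}+\frac{2(S-1)}{S}w^2.$$

Also,

$$\mathbb E\|\bar q\|_s^2\to\frac{\kappa n}S+\frac{S-1}Sw^2\le\kappa,\tag{G.4}$$

where the inequality follows from $n\le S-1$. In the limit, the $\bar q$ terms exceed $\frac12\mathbb E\|\bar q\|_s^2$ by

$$\frac{3(S-1)}{2S}w^2=\frac{n\kappa\beta}{2S}.\tag{G.5}$$

By (G.2), the terms in $e$ must cover this excess.

**The terms in $e$.** For prosumer 1 and $u\in[0,1]$, (G.1) and (G.2) give

$$|e_1(u,m_{-1})|\le\varepsilon\sqrt\kappa\,\Big(\sqrt\kappa\,u+\big(\textstyle\sum_{j\ge2}m_j^2\big)^{1/2}\Big).$$

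Its expected contribution is thus at most $\varepsilon(\kappa/2+\sqrt\kappa\,w)+o(1)$.

For $j\ge2$, the grid point $u_k$ is used in (G.3) with probability $(K-k)/(K+1)$. The step length is $2\beta/K$, and $2\beta(K-k)/K=u_k+\beta$. The expected contribution of $j$ is therefore at most $\mathbb E[(m_j+\beta)|e_j(m)|]$. By the Cauchy–Schwarz inequality and (G.4), these contributions sum to at most

$$\Big(\mathbb E\sum_{j\ge2}(m_j+\beta)^2\Big)^{1/2}\big(\mathbb E\|e\|_s^2\big)^{1/2}\le2\varepsilon\sqrt\kappa\,w+o(1).$$

**Conclusion.** Compare these bounds with (G.5). Since $\beta\le\kappa/n$, we have $w\le\kappa/\sqrt{3n}$, and so

$$\frac{n\kappa\beta}{2S}\le\varepsilon\Big(\frac\kappa2+3\sqrt\kappa\,w\Big)\le\frac{\varepsilon\kappa}2\Big(1+\sqrt{\frac{12\kappa}n}\Big).$$

This is (10). The matching upper bound is Proposition 5(2). ∎

## Appendix H: Proof of Proposition 8

The function $R_i$ is finite, because another prosumer at the same bus can offset any quantity. It does not depend on $b_i$. By (11), the cost of prosumer $i$ is

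$$g_i(q_i)+R_i(q_i)-R_i(0).\tag{H.1}$$

1) Let $q^*$ minimize $\sum_ig_i$ over feasible trades. It exists by continuity and coercivity.

The bound on $a_\ell$ is equivalent to $1/|a_\ell|>2\overline c+\sigma_\ell$. Hence $\|\cdot\|^2/(2|a_\ell|)-g_i$ is finite and strictly convex. Choose $b_i$ so that $b_i/|a_\ell|$ is a subgradient of this function at $q_i^*$. Then $q_i^*$ is the unique minimizer of $\hat F_i-g_i$.

It follows that $q^*$ is the unique feasible minimizer of $\sum_j\hat F_j$, so the platform selects it. For each $i$, it also minimizes $g_i+\sum_{j\ne i}\hat F_j$ over feasible trades. Thus $q_i^*$ minimizes (H.1) over all quantities, and no other bid is better. Comparison with the quantity $0$ gives a cost of at most $g_i(0)=f_i(D_i)$.

2) Let $q$ be the selected trade at any bid profile. Optimality within bus $\ell$ shows that $\lambda_\ell=-\nabla\hat F_i(q_i)$ is the same for all $i$ at that bus. Spreading a change in $q_i$ equally over the other prosumers there preserves feasibility. Therefore

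$$R_i(x)\le R_i(q_i)+\lambda_\ell\cdot(x-q_i)+\frac{\sigma_\ell}2\|x-q_i\|^2.\tag{H.2}$$

Taking $x=0$ gives $t_i\ge\lambda_\ell\cdot q_i$. Equality holds for a single isolated bus.

If $\mathcal Z$ is star-shaped, $sq$ is feasible for $0\le s\le1$. So $\sum_i\hat F_i(sq_i)$ has a nonpositive derivative at $s=1$. Writing $\ell(i)$ for the bus of $i$, this says $\sum_i\lambda_{\ell(i)}\cdot q_i\ge0$. Hence $\sum_it_i\ge0$.

3) If $\mathcal Z$ is convex, so is $R_i$. The selected $q_i$ is the unique minimizer of $\hat F_i+R_i$. Prosumer $i$ can therefore obtain any $x$ by bidding $x+|a_\ell|\xi$ with $\xi\in\partial R_i(x)$.

At an NE, $q_i$ thus minimizes (H.1) over all quantities. This gives individual rationality. Together with (H.2), it also gives

$$F_i(q_i)\le F_i(\bar q_i)+\lambda_\ell\cdot(\bar q_i-q_i)+\sigma_\ell\,\bar q_i\cdot(\bar q_i-q_i).$$

For feasible $\bar q$, the platform's optimality condition is $\sum_i\lambda_{\ell(i)}\cdot(\bar q_i-q_i)\le0$. Summing over $i$ proves the claim. ∎
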